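# Approximate Policy Iteration Schemes: The Price of Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted Markov Decision Processes in which the greedy step of Policy Iteration has error $\epsilon$ under one sampling distribution, which covers an optimal policy with constant $C$. In the comparison of Scherrer (2014), the schemes whose loss depends only on $C$ either return a non-stationary policy (PSDP$_\infty$) or also assume accuracy along their own trajectories (CPI). We ask whether a stationary policy can be obtained without that extra assumption, and prove three things.

1. A stationary policy with loss $C\epsilon/(1-\gamma)$ always exists, but finding one with even 1% of the optimal value is PPAD-hard and takes exponentially many samples. This holds for every algorithm, with two actions, $C=1$ and exponentially small $\epsilon$, on instances that PSDP$_\infty$ solves in polynomial time.
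2. The problem becomes tractable if the greedy step is also accurate for averages of value functions. With $A$ actions, a new scheme returns a stationary policy with loss $\tilde O(\sqrt{AC\epsilon}/(1-\gamma)^2)$.
3. For schemes that return a mixture of greedy policies after polynomially many calls, this dependence on $A$, $C$ and $\epsilon$ is optimal up to logarithms.

## 1 Introduction

Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a discounted Markov Decision Process (MDP) with finitely many states, $A\ge2$ actions and reward $r:\mathcal S\to[-R,R]$. We write $H=1/(1-\gamma)$ and $V=HR$. A *rule* $p$ gives each state a distribution over actions. It has a kernel $P_p$ and a Bellman operator $T_pv=r+\gamma P_pv$. The *stationary* policy that applies $p$ at every step has value $v_p=T_pv_p$.

Let $Tv=\max_pT_pv$ and let $v_*$ be its fixed point. Fix a deterministic optimal rule $\pi_*$, with kernel $P_*$. Given an initial distribution $\mu$, the *loss* of a policy with value $v$ is $\mu(v_*-v)$.

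Given a sampling distribution $\nu$, a deterministic rule $\pi$ is *$\epsilon$-greedy* for $v$ if
$$\nu(Tv-T_\pi v)\le\epsilon .$$
We write $\mathcal G(v)$ for an operator that returns such a rule, for instance a cost-sensitive classifier trained on states drawn from $\nu$.

Scherrer (2014) compared the main schemes built on this operator. One would like a scheme to return a stationary policy, to need accuracy only under $\nu$, and to need $\nu$ to cover only the optimal policy. No scheme in that comparison has all three properties. Scherrer & Lesner (2012) had already argued from upper bounds that good non-stationary policies are easier to compute than good stationary ones. Upper bounds cannot tell whether this is a feature of the problem or only of the known algorithms.

We show that it is a feature of the problem, and identify an assumption that removes the difficulty. Section 2 describes the schemes, including a new one. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendix.

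## 2 Algorithms

A finite set $\Pi$ of rules can be combined in three ways.

- A *mixture* is a convex combination of rules of $\Pi$. As a stationary policy, it draws a new rule at every step.
- A *schedule* is a finite or infinite sequence $\sigma=(\sigma_0,\sigma_1,\dots)$ of mixtures, with $\sigma_t$ used at time $t$. A schedule of length $k$ has value $T_{\sigma_0}\cdots T_{\sigma_{k-1}}r$.
- A *lottery* draws one of finitely many schedules at time $0$ and keeps it. Its value is the corresponding convex combination of their values.

**API and API($\alpha$).** These iterate $p_{k+1}=(1-\alpha)p_k+\alpha\,\mathcal G(v_{p_k})$, with $\alpha=1$ for API. They are stationary and use only $\nu$, but their guarantees require $\nu$ to cover all policies.

**CPI.** Conservative Policy Iteration (Kakade & Langford, 2002) makes the same update with small steps, and replaces $\nu$ by the occupancy measure of $p_k$. The greedy step must therefore be accurate wherever the iterates go.

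**PSDP$_\infty$ and NSPI($m$).** PSDP$_\infty$ (Bagnell et al., 2003; Scherrer, 2014) repeatedly puts $\mathcal G(v_\sigma)$ in front of the current schedule $\sigma$. NSPI($m$) (Scherrer & Lesner, 2012) keeps the last $m$ rules and loops over them.

**FPI.** Our scheme, *Fictitious Policy Iteration*, is greedy with respect to randomly weighted averages of past values. It takes an integer $N\ge2$ and any initial rule $p_1$. For $k=2,\dots,N$:

1. For $j=1,\dots,N$, draw fresh independent weights $w_1,\dots,w_{k-1}$ with density $\sin^2(\pi x/2)$ on $[0,2]$, and compute
$$\pi_{k,j}\leftarrow\mathcal G\left(\frac{\sum_{i<k}w_iv_{p_i}}{\sum_{i<k}w_i}\right).$$
2. Set $p_k\leftarrow\frac1N\sum_j\pi_{k,j}$.

The output is $p_k$ for a uniformly random $k\in\{1,\dots,N\}$. Each argument of $\mathcal G$ is the value of a lottery. A rollout for it consists of drawing $i$ with probability proportional to $w_i$ and following $p_i$, so no value function has to be fitted.

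| Algorithm | Greedy step accurate for | Output | Loss | Cost |
|---|---|---|---|---|
| API | schedules, under $\nu$ | stationary | $C^{(1,0)}H^2\epsilon$ | $H\log\frac1\epsilon$ calls |
| CPI | mixtures, on-policy | stationary | $CH^2\epsilon$ | $1/\epsilon^2$ calls |
| PSDP$_\infty$ | schedules, under $\nu$ | non-stationary | $CH^2\epsilon$ | $H\log\frac1\epsilon$ calls |
| **Any algorithm** (Thm. 2) | schedules, under $\nu$ | stationary | below $0.99V$ | exponentially many samples |
| **FPI** (Thm. 3) | lotteries, under $\nu$ | stationary | $H^2\sqrt{AC\epsilon}$ | $AH^2/(C\epsilon)$ calls |
| **Any mixing scheme** (Thm. 4) | lotteries, under $\nu$ | stationary | at least $H^{3/2}\sqrt{AC\epsilon}$ | polynomially many calls |

*Table 1. Guarantees and lower bounds for small $\epsilon$. Factors of $R$ are omitted, as are logarithms in the loss. The first three rows are from Scherrer (2014), whose constant $C^{(1,0)}$ measures coverage of all policies.*

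## 3 Analysis

**Definition.** Let $d_*=(1-\gamma)\mu(I-\gamma P_*)^{-1}$, and let $C$ be the smallest constant with $d_*\le C\nu$. A finite set $\Pi$ of deterministic rules is *$\epsilon$-complete for schedules* if, for every schedule over $\Pi$, some $\pi\in\Pi$ is $\epsilon$-greedy for its value. Completeness *for lotteries* is defined in the same way.

The constant $C$ is $C_{\pi_*}$, the best one in the hierarchy of Scherrer (2014). Completeness for schedules supplies every greedy step that API, API($\alpha$), PSDP$_\infty$ or NSPI($m$) can request. It also ensures that a very good stationary policy can be represented.

**Proposition 1.** *If $\Pi$ is $\epsilon$-complete for schedules, some mixture over $\Pi$ has loss at most $CH\epsilon$.*

This is smaller than the API, CPI and PSDP$_\infty$ bounds of Table 1. Our first main result is that nothing close to it can be found efficiently.

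**Theorem 2.** *For every $n$ there is a family of two-action MDPs with rewards in $\{0,1\}$ and $H=O(n^4)$, with distributions $\mu,\nu$ and a feature map $\phi:\mathcal S\to\{0,\dots,n\}$, such that the following holds. Let $\Pi$ be the set of deterministic rules that depend only on $\phi$. In every instance $\mu v_*=V$, $C=1$, and $\Pi$ is $2^{-n}$-complete for schedules. Nevertheless:*

*(a) Any randomized algorithm that, on every instance, returns with probability $2/3$ a mixture with loss below $0.99V$ needs $2^{\Omega(n)}$ sampled transitions, even if it may sample from any state and action.*

*(b) For explicitly given MDPs with these properties and $\mathrm{poly}(n)$ states, finding such a mixture is PPAD-hard.*

*(c) Both statements remain true for schedules of any prescribed period $m\le\mathrm{poly}(n)$, with $H=O(mn^4)$.*

Here the mixtures are exactly the stationary policies that see the state through $\phi$. They include every vote or other state-by-state aggregation of rules of $\Pi$. The theorem places no restriction on how the policy is computed.

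On the same instances, a greedy step with inverse-polynomial error takes polynomially many rollouts, since it suffices to estimate the average advantage of action $1$ for each feature. By the bound in Table 1, PSDP$_\infty$ reaches loss $0.01V$ in polynomial time. Stationary and non-stationary policies are therefore exponentially separated, although both classes contain nearly optimal policies.

The theorem also gives the hierarchy of constants a computational meaning. When $C^{(1,0)}$ is polynomial, API finds a good stationary policy. When only $C$ is bounded, the task is intractable. By (c), periods as long as $H^{1-c}$, for any fixed $c>0$, do not help.

Memoryless policies are NP-hard to optimize in general (Vlassis et al., 2012), and there are lower bounds for learning with restarts when completeness is not assumed (Krishnamurthy et al., 2025; Li, 2026). Theorem 2 holds under the very hypotheses that make non-stationary search easy. The closest PPAD results we know concern stationary equilibria of games with several players (Daskalakis et al., 2023) and dynamic regret in imitation learning (Li & Zhang, 2022).

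The values of schedules need not form a convex set, and the proof of Theorem 2 exploits this. Our second result shows that accuracy on their convex hull is enough.

**Theorem 3.** *Suppose that every call made by FPI returns an $\epsilon$-greedy rule, and that the calls of each iteration are independent given the earlier iterations. Then the expected loss of the output is at most*
$$c\,AH^2V\,\frac{\log N}{N}+2CHN\epsilon,$$
*where $c$ is an absolute constant. For $N=\max\{2,\lceil\sqrt{AHV/(C\epsilon)}\rceil\}$, FPI makes fewer than $N^2$ calls and its expected loss is*
$$O\left(\frac{\sqrt{ACR\epsilon}}{(1-\gamma)^2}\log N\right).$$

The required answers exist in any class that is $\epsilon$-complete for lotteries and contains $p_1$. To our knowledge, FPI is the first scheme based on $\mathcal G$ that has all three properties listed in the introduction. Later versions of CPI (Brukhim et al., 2022; Sherman et al., 2025) train on their own trajectories. The scheme of Ross & Bagnell (2014) uses a fixed distribution, but its bound depends on the total variation distance from that distribution to the comparator's.

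FPI implicitly runs a no-regret learner at every state, following an idea of Even-Dar et al. (2009). Perturbing past data multiplicatively comes from van Erven et al. (2014) and Li & Tewari (2018). The latter obtain regret $O(A^2\sqrt{N\log\log N})$ with exact best responses. We prove a bound that tolerates inexact responses and whose leading term is $\sqrt{AL\log N}$, where $L$ is the total loss of the best action.

Unlike the bounds of CPI and PSDP$_\infty$, Theorem 3 is not linear in $\epsilon$. Call a *mixing scheme* any procedure that starts from the uniform rule $\pi_0$, calls $\mathcal G$ on values of lotteries over the rules obtained so far, and returns a mixture of those rules. It may be adaptive, know the MDP and use unlimited computation. API, API($\alpha$) with any step sizes, and FPI are examples.

**Theorem 4.** *Let $\gamma\ge\frac12$, $\bar C\ge1$, $K\ge2$ and $0<(A-1)\bar C\epsilon\le V$. There is an MDP with $C\le\bar C$, and there are deterministic rules $\pi_1,\dots,\pi_K$, such that:*

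*(i) each $\pi_k$ is $\epsilon$-greedy for the value of every lottery over $\{\pi_0,\dots,\pi_{k-1}\}$;*

*(ii) every mixture of $\pi_0,\dots,\pi_K$ has loss at least*
$$\min\left\{\frac V2,\ \frac{\sqrt{(A-1)\bar CR\epsilon}}{32\,(1-\gamma)^{3/2}\,(\lceil\log_2K\rceil+1)}\right\}.$$

An operator that answers the $k$-th call with $\pi_k$ imposes this loss on every mixing scheme that makes at most $K$ calls. With the other parameters fixed, reaching loss $O(\epsilon)$ therefore takes $\exp(\Omega(\epsilon^{-1/2}))$ calls, even with two actions. No bound free of $A$ is possible either, whereas the bounds of CPI and PSDP$_\infty$ do not involve $A$.

## 4 Discussion, Summary and Future Work

The two earlier ways of obtaining the best concentrability constant rest on features that cannot simply be dropped. If the output must be stationary and the greedy step is accurate only under $\nu$, the problem is intractable. Accuracy for lotteries restores tractability, and mixing schemes then pay a square root.

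These results also bear on the question, raised by Scherrer (2014), of what the error $\epsilon$ conceals. When action values can be regressed accurately under $\nu$, natural policy gradient finds a stationary policy from coverage of the comparator alone (Agarwal et al., 2021). Theorem 2 shows that accurate classification does not suffice. The two usual implementations of the greedy step are thus interchangeable for PSDP$_\infty$, but exponentially far apart for stationary policies.

Three questions remain open. Theorems 3 and 4 differ by a factor $\sqrt H$, besides logarithms. Theorem 4 concerns mixtures, and does not exclude that a nonlinear vote attains a loss linear in $\epsilon$ when lotteries are available. Finally, we do not know whether Theorem 2 survives if completeness for deterministic schedules is assumed at every state.

## A Proofs for Table 1

### A.1 Existence (Proposition 1)

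For a probability vector $\lambda$ on $\Pi$, let $p_\lambda$ be the corresponding mixture. Map $\lambda$ to the set of maximizers of $\lambda'\mapsto\sum_\pi\lambda'_\pi\,\nu T_\pi v_{p_\lambda}$. This correspondence has nonempty convex values. Its graph is closed because $v_{p_\lambda}$ is continuous in $\lambda$. Kakutani's theorem gives a fixed point, and its mixture $p$ satisfies
$$\nu v_p=\nu T_pv_p=\max_{\pi\in\Pi}\nu T_\pi v_p\ge\nu Tv_p-\epsilon .$$
So $g=Tv_p-v_p$ is nonnegative and $\nu g\le\epsilon$. Since $v_*-v_p\le\gamma P_*(v_*-v_p)+g$, the loss is at most $Hd_*g\le CH\epsilon$. ∎

### A.2 Hardness (Theorem 2)

Consider an $n$-player game with actions $\{0,1\}$ and payoffs $u_i\in[0,1]$. Let $\Delta_i(y)=u_i(1,y_{-i})-u_i(0,y_{-i})$, extended multilinearly to mixed profiles $x\in[0,1]^n$. The profile $x$ is a *$\delta$-well-supported equilibrium* if $(2a-1)\Delta_i(x)\ge-\delta$ whenever player $i$ gives action $a$ positive probability. For a small enough rational constant $\delta\in(0,1)$, two facts are known.

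- Any randomized algorithm that finds such an equilibrium with probability $2/3$ needs $2^{\Omega(n)}$ payoff queries in the worst case (Babichenko, 2016).
- Finding one is PPAD-hard when each payoff depends on at most three other players. Rubinstein (2018, Theorem 1) proves this even for the weaker notion of approximate equilibrium.

**The MDP.** Let $J$ be an integer, and set
$$M=Jn,\qquad H=1600\,n^2(M+1)/\delta,\qquad \xi=e^{-J\delta^2/32}.$$
Choose $J=O(n)$ so that $H\xi\le2^{-n}$. There is an absorbing *dead* state with reward $0$ and feature $0$. All other states have reward $1$, so $V=H$.

A *round* starts in a *decision state* $(i,b)$, drawn from the uniform distribution $\mu$ on $\{1,\dots,n\}\times\{0,1\}$. Its feature is $i$. What follows depends on the action $a$ taken there.

- If $a=b$, the process crosses $M$ *idle* states, which have feature $0$ and ignore the action. A new round then starts.
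- If $a\ne b$, the process enters the *audit* of $(i,a)$, which consists of $J$ blocks of $n$ steps. Step $j$ of a block shows feature $j$ and records the action as $y_j$. At the end of each block, a sign $\pm1$ with mean $\Delta_i(y)$ is added to a counter $Z$, initially $0$. After the last block, the audit *fails* if $(2a-1)Z<-J\delta/4$. Failure leads to the dead state, and otherwise a new round starts.

Playing $b$ at every decision state earns $V$, so we take $\pi_*$ to do this. Let $\nu=d_*$. Then $C=1$, and $\nu$ is supported on decision and idle states.

**Completeness.** Fix a schedule $\sigma$ over $\Pi$, and let $Q$ denote the action values with respect to $v_\sigma$. If $\sigma$ has fewer than $M$ steps, both actions have equal value on the support of $\nu$. Otherwise, the two branches of a round have the same length and rewards, and what $\sigma$ does in later rounds does not depend on the branch taken. Hence
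$$0\le Q((i,b),b)-Q((i,b),1-b)\le V\,\mathbb P_\sigma\big(\text{the audit of }(i,1-b)\text{ fails}\big).$$

The features shown during an audit are fixed in advance. The actions of $\sigma$ there are thus independent, so $Z$ is a sum of $J$ independent signs whose law does not depend on the audited action. Choose $a_i$ with $(2a_i-1)\mathbb EZ\ge0$. By Hoeffding's inequality, the audit of $(i,a_i)$ fails with probability at most $\xi$. The rule that plays $a_i$ on feature $i$ therefore has greedy error at most $V\xi\le2^{-n}$ at both $(i,0)$ and $(i,1)$, and no error at idle states.

**Good stationary policies give equilibria.** Suppose a mixture plays action $1$ on feature $i$ with probability $x_i$, and put $\theta=\delta/(4n)$. Call $(i,a)$ *bad* if $(2a-1)\Delta_i(x)<-\delta/2$. Since $\mathbb EZ=J\Delta_i(x)$, the audit of a bad pair fails with probability at least $1-\xi\ge\frac12$.

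Suppose that for some bad pair $(i,a)$, action $a$ has probability above $\theta$ on feature $i$. Each round then ends in death with probability at least $\frac1{2n}\cdot\theta\cdot\frac12$. The value is at most $4n(M+1)/\theta=V/100$.

So if the loss is below $0.99V$, every bad pair has probability at most $\theta$. Obtain $x'$ by rounding to $0$ or $1$ each coordinate that lies within $\theta$ of it. Every action in the support of $x'$ had probability above $\theta$ under $x$, so it is not bad. Moreover $|\Delta_i(x')-\Delta_i(x)|\le2n\theta=\delta/2$. Thus $x'$ is a $\delta$-well-supported equilibrium.

**The three statements.** The distributions $\mu$ and $\nu$ do not depend on the game, and any transition can be sampled with two payoff queries. This proves (a).

If $\Delta_i$ depends on at most three players, an audit state only needs to record $(i,a)$, its position, $Z$ and three bits. The MDP can then be written down in polynomial time, which proves (b).

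For (c), insert $m-1$ blank steps after every step outside the dead state. They have feature $0$ and reward $1$, and ignore the action. Multiply $H$ by $m$, and again choose $J=O(n)$ with $H\xi\le2^{-n}$. The completeness argument is unchanged. A schedule of period $m$ uses the same mixture at all non-blank steps, so the rest of the proof applies. ∎

### A.3 FPI (Theorem 3)

For $z\in\mathbb R^A$ and $\ell\in[0,1]^A$, let $\Phi(z)=\min_az(a)$ and $f_\ell(z)=\Phi(z)-\Phi(z-\ell)$. The function $f_\ell$ takes values in $[0,1]$ and is $2$-Lipschitz in the max norm. Since $\Phi(z-\ell)\le z(a)-\ell(a)$, every action satisfies
$$\ell(a)\le f_\ell(z)+\big(z(a)-\Phi(z)\big).\tag{1}$$

**Lemma 5.** *Fix $\ell_1,\dots,\ell_N\in[0,1]^A$. Let $w_1,w_2,\dots$ be independent weights drawn as in FPI, and put $z_k(w)=\sum_{i<k}w_i\ell_i$ and $d_k=\mathbb E_wf_{\ell_k}(z_k(w))$. Then*
$$\sqrt{\textstyle\sum_kd_k}\le\sqrt{\textstyle\min_a\sum_k\ell_k(a)}+15\sqrt{A\log N}.$$

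*Proof.* Let $g_k=\mathbb E[\Phi(z_{k+1})-\Phi(z_k)]\ge0$. Since $\mathbb Ew_i=1$ and $\Phi$ is concave, $\sum_kg_k\le\min_a\sum_k\ell_k(a)$. The concave function $t\mapsto\Phi(z_k+t\ell_k)$ has average slope on $[0,w_k]\subseteq[0,2]$ at least as large as on $[2,3]$. As $w_k$ is independent of $z_k$,
$$g_k\ge\mathbb Ef_{\ell_k}(z_k+3\ell_k).\tag{2}$$

We next show that shifting the weights changes little. Their joint density is $\psi^2$, where $\psi(w)=\prod_i\sin(\pi w_i/2)$ on the cube and $\psi=0$ outside. The partial derivatives of $\psi$ are orthogonal in $L^2$ and have norm $\pi/2$. Hence $\|\psi-\psi(\cdot-h)\|_{L^2}\le\frac\pi2\|h\|_2$. For any $F$ with values in $[0,1]$, the triangle inequality gives
$$\sqrt{\mathbb EF(w)}\le\sqrt{\mathbb EF(w+h)}+\tfrac\pi2\|h\|_2.\tag{3}$$

Now write $\ell_k$ in terms of the earlier vectors. Define
$$\Lambda_k=N^{-2}I+\sum_{i<k}\ell_i\ell_i^\top,\qquad y=\Lambda_k^{-1}\ell_k,\qquad u_k=\ell_k^\top y,$$
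and let $h_i=\ell_i^\top y$ and $e=N^{-2}y$. Then
$$\ell_k=\sum_{i<k}h_i\ell_i+e,\qquad\|h\|_2^2+N^2\|e\|_2^2=u_k .$$
If $u_k\le1$, then $z_k(w+3h)$ is within $3/N$ of $z_k(w)+3\ell_k$ in the max norm. Combining (2) and (3) yields
$$\sqrt{d_k}\le\sqrt{g_k}+\sqrt{6/N}+5\sqrt{\min(1,u_k)}.$$
This also holds when $u_k>1$, because $d_k\le1$.

Finally we use the usual determinant argument (see Abbasi-Yadkori et al., 2011). Since $\det\Lambda_{k+1}=(1+u_k)\det\Lambda_k$,
$$\sum_k\min(1,u_k)\le2\log\frac{\det\Lambda_{N+1}}{\det\Lambda_1}\le2A\log(1+N^3)\le6.4\,A\log N .$$
The lemma follows from the triangle inequality in $\mathbb R^N$, as $\sqrt6+5\sqrt{6.4A\log N}\le15\sqrt{A\log N}$. ∎

**One state.** Write $v_k=v_{p_k}$. For a state $s$, define
$$\ell_k(a)=\frac{v_*(s)-r(s)-\gamma P(\cdot|s,a)v_k}{2V}\in[0,1].$$
Then
$$\langle p_k(\cdot|s),\ell_k\rangle=\frac{(v_*-v_k)(s)}{2V},\qquad\ell_k(\pi_*(s))=\frac{\gamma P_*(v_*-v_k)(s)}{2V}.\tag{4}$$

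Consider a call of iteration $k$ with weights $w$, argument $\bar v$ and answer $\pi$. For $z=z_k(w)$ and $a=\pi(s)$, the last term of (1) equals
$$\Big(\sum_{i<k}w_i\Big)\frac{(T\bar v-T_\pi\bar v)(s)}{2V}.$$
Let $\eta_k(s)\ge0$ be the expectation of this quantity given the earlier iterations, averaged over the $N$ calls. Then $\nu\eta_k\le(k-1)\epsilon/(2V)$. Let $\bar p_k$ be the expectation of $p_k$ given the earlier iterations, and set $\bar p_1=p_1$, $\eta_1=0$.

Averaging (1) gives $\langle\bar p_k(\cdot|s),\ell\rangle\le\mathbb E_wf_\ell(z_k(w))+\eta_k(s)$ for all $\ell\in[0,1]^A$ simultaneously. We may therefore substitute $\ell=\ell_k$, although $\ell_k$ depends on the calls of iteration $k$:
$$\langle\bar p_k(\cdot|s),\ell_k\rangle\le d_k(s)+\eta_k(s).\tag{5}$$
Here $d_k(s)$ is the quantity of Lemma 5 for the realized vectors at $s$.

Given the past, $p_k(a|s)$ is an average of $N$ independent indicators, so its variance is at most $\bar p_k(a|s)/N$. Using $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$, we obtain
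$$\mathbb E\sum_{k,a}\Big(\sqrt{p_k(a|s)}-\sqrt{\bar p_k(a|s)}\Big)^2\le A.\tag{6}$$

**Propagation.** Draw $s\sim\mu P_*^t$ independently of the run, and define
$$X_t=\mathbb E\sum_k\frac{(v_*-v_k)(s)}{2V},\qquad U_t=\mathbb E\sum_kd_k(s),\qquad W_t=\mathbb E\sum_k\eta_k(s).$$
By (4), (5), (6) and the triangle inequality in $L^2$,
$$\sqrt{X_t}\le\sqrt{U_t+W_t}+\sqrt A,\qquad\text{so}\qquad X_t\le(\sqrt{U_t}+\sqrt A)^2+A+2W_t .$$
Lemma 5 and (4) likewise give $\sqrt{U_t}\le\sqrt{\gamma X_{t+1}}+15\sqrt{A\log N}$. With $B=17\sqrt{A\log N}$, these imply
$$X_t\le\big(\sqrt{\gamma X_{t+1}}+B\big)^2+2W_t .$$

Since $0\le X_t\le N$, the sequence $\gamma^tX_t$ tends to $0$. Let $Y$ be its maximum. Then
$$\gamma^tX_t\le\gamma^{t+1}X_{t+1}+2B\gamma^{t/2}\sqrt Y+\gamma^tB^2+2\gamma^tW_t .$$
Summing from the maximizing index onwards, and using $\sum_t\gamma^{t/2}\le2H$, gives
$$Y\le4HB\sqrt Y+HB^2+2\sum_t\gamma^tW_t .$$
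As $4HB\sqrt Y\le Y/2+8H^2B^2$, we get $Y\le18H^2B^2+4\sum_t\gamma^tW_t$.

Coverage is used only in the last step:
$$\sum_t\gamma^tW_t=H\,\mathbb E\sum_kd_*\eta_k\le CH\,\mathbb E\sum_k\nu\eta_k\le\frac{CHN^2\epsilon}{4V}.$$
The expected loss is $2VX_0/N\le36H^2B^2V/N+2CHN\epsilon$, which is the first claim. The second follows by substituting $N$ when $C\epsilon\le AHV$. Otherwise it follows from the trivial bound $2V$. ∎

### A.4 Mixing schemes (Theorem 4)

Let $D=\lceil\log_2K\rceil$ and $\rho=\sqrt{(A-1)\bar C\epsilon/V}\le1$. We arrange for each rule to steer towards the mistakes of later rules much more often than towards those of earlier ones. We use the dyadic decomposition of a triangular matrix, familiar from the study of triangular truncation (Kwapień & Pełczyński, 1970).

**Types.** Number the leaves of a complete binary tree of depth $D$ from left to right, starting at $1$. A random *type* $\theta$ consists of a depth $d$, uniform in $\{0,\dots,D\}$, and independent labels on the nodes of that depth. A label is $0$ with probability $1-\rho$, and otherwise uniform in $\{1,\dots,A-1\}$.

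For a leaf $k$, let $c(k)$ be the label of its ancestor at depth $d$. If $d<D$, call $k$ *early* or *late* according to whether it descends from the left or the right child of that ancestor. If $d=D$, every leaf is both early and late.

**The MDP and the rules.** The actions are $0,\dots,A-1$. A round starts in a decision state $\theta$, and $\mu$ is the law of $\theta$. Action $a$ leads to a check state $(\theta,a)$. There, action $0$ starts a new round, and any other action leads to an absorbing dead state. The reward is $0$ in the dead state and $R$ elsewhere.

The rule $\pi_*\equiv0$ is optimal and earns $V$. Let
$$\nu=\frac{d_*}{\bar C}+\Big(1-\frac1{\bar C}\Big)\delta_{\rm dead},$$
so that $C\le\bar C$. For $k\ge1$, the rule $\pi_k$ plays $0$ everywhere, with two exceptions:

- at $\theta$, it plays $c(k)$ if $k$ is early;
- at $(\theta,a)$, it plays $1$ if $k$ is late and $a=c(k)\ne0$.

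Say that $k$ *trips* $j$ if $\pi_j$ plays $1$ at $(\theta,\pi_k(\theta))$. This happens exactly when $k$ is early, $j$ is late and $c(k)=c(j)\ne0$. We claim that
$$\mathbb P(k\text{ trips }j)\ge\frac\rho{D+1}\quad\text{if }k\le j,\qquad\mathbb P(k\text{ trips }j)\le\frac{\rho^2}{A-1}\quad\text{if }k>j.\tag{7}$$
For $k\le j$, it suffices that $d$ be the depth of their lowest common ancestor and that this ancestor have a nonzero label. For $k>j$, an early $k$ and a late $j$ must have different ancestors at depth $d$, so two independent labels must be equal and nonzero.

**Proof of (i).** Take a schedule $\sigma$ over $\{\pi_0,\dots,\pi_{k-1}\}$. The claim is immediate for the empty schedule, so let $\sigma_0=\sum_{j<k}\lambda_j\pi_j$ be its first mixture. Then
$$v_\sigma(\theta,a)=R+\gamma\,\sigma_0(0|\theta,a)\,u,$$
where $u\in[0,V]$ is the value from $\mu$ of the rest of the schedule. The probability $\sigma_0(0|\theta,a)$ is largest at $a=0$. Hence action $0$ is greedy for $v_\sigma$ at every state.

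On the support of $\nu$, the rule $\pi_k$ differs from $\pi_*$ only at decision states. Its error there is at most $V\sum_{1\le j<k}\lambda_j\mathbf 1\{k\text{ trips }j\}$. By (7),
$$\nu(Tv_\sigma-T_{\pi_k}v_\sigma)\le\frac{V\rho^2}{(A-1)\bar C}=\epsilon .$$
Because the same rule $\pi_*$ is greedy for all these values, the inequality passes to their convex combinations.

**Proof of (ii).** Consider a mixture with weights $\lambda_0,\dots,\lambda_K$, and put $\rho'=\rho/(D+1)\le\frac12$. The rules used at the two steps of a round are drawn independently. By (7), a round ends in death with probability
$$q\ge\frac{\lambda_0}2+\rho'\sum_{1\le k\le j}\lambda_k\lambda_j\ge\frac{\lambda_0}2+\frac{\rho'}2(1-\lambda_0)^2\ge\frac{\rho'}2 .$$
The value from $\mu$ is $R(1+\gamma)/(1-\gamma^2(1-q))$. Since $\gamma\ge\frac12$, the loss is
$$\frac{V\gamma^2q}{1-\gamma^2+\gamma^2q}\ge\frac V2\min\Big\{1,\frac{qH}8\Big\}\ge\min\Big\{\frac V2,\frac{H\rho V}{32(D+1)}\Big\}.$$
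Substituting $\rho$ and $V=HR$ gives the stated bound. ∎
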